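# Certifying bumps in functional linear regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Estimated parameter functions in functional linear regression often display peaks and troughs. We determine how many of these bumps can be certified in a section $\beta_0(\cdot,t)$ when neither the predictor distribution nor a bound on $\beta_0$ is given. For Gaussian predictors and errors, conic hypotheses on the section obey a dichotomy. If the cone has finite Gaussian width, a test that is valid for all predictor distributions is consistent against every alternative at positive prediction distance. If the width is infinite, no such test has power above its level. Suppose further that the predictor covariance is comparable to that of a stationary process with a spectral density, and that the paths have exactly $d$ continuous derivatives. Then up to $d+2$ bumps can be certified, and no sample size suffices to certify more. This ceiling is attained by an explicit lower confidence bound whose finite-sample coverage requires only conditionally symmetric errors. For Gaussian predictors of Sobolev order $r$ and bounded sections, it certifies, up to the ceiling, bumps of width $h$ and height of order $\{\log(e/h)/(nh^{2r+1})\}^{1/2}$. This order cannot be improved even if the predictor and error distributions are known.

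*Keywords:* functional linear model; Gaussian width; lower confidence bound; multiscale test; parameter function; sample path smoothness.

## 1. Introduction

In the functional linear model
$$
Y(t)=\int_0^1X(s)\beta_0(s,t)\,ds+\varepsilon(t),\qquad t\in T_2, \tag{1.1}
$$
scientific conclusions are usually drawn from the shape of the parameter function $\beta_0$ (Ramsay and Silverman (2005)). He, Müller, Wang and Yang (2010) estimated $\beta_0$ through a canonical expansion and applied the estimate to the mortality of male and female medflies. The fitted surface had several bumps, which they related to waves of mortality. They also cautioned that no inference method was available to show that the bumps are real. Here we ask when such a method can exist, and construct one whenever it does within a broad class of Gaussian models.

For densities and regression curves, the corresponding question has a well-known answer. Lower confidence bounds for the number of modes exist without smoothness assumptions (Donoho (1988); Davies and Kovac (2001)), and multiscale tests detect local features at optimal rates (Dümbgen and Spokoiny (2001); Baraud, Huet and Laurent (2005)). Schmidt-Hieber, Munk and Dümbgen (2013) extended the multiscale approach to deconvolution with a known operator. In (1.1) the operator to be inverted is unknown, and the data measure $\beta_0(\cdot,t)$ along only $n$ random directions.

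Existing methods for (1.1) and its scalar-response version rest on additional structure. The confidence regions of Imaizumi and Kato (2019) and Dette and Tang (2024) are asymptotic and require smoothness of $\beta_0$ relative to the predictor covariance. Hilgert, Mas and Verzelen (2013) test finite-dimensional linear hypotheses. Ghosal *et al.* (2023) propose a bootstrap test of shape constraints in a polynomial sieve.

Two negative results are closest to the present work. Lundborg, Shah and Peters (2022) proved that one functional predictor cannot be tested for significance in the presence of another, even with Gaussian data. Müller, Luo and Barber (2025) showed that a model class that interpolates many more than $n^2$ observations cannot be falsified without distributional assumptions. Neither result decides the case of shape hypotheses. These are infinite-dimensional, yet some of them turn out to be refutable.

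Our first result identifies the refutable hypotheses. With Gaussian predictors and errors, a conic hypothesis can be refuted by a test that is valid for all predictor distributions exactly when it has finite Gaussian width (Theorem 2.2).

The main result concerns the number of bumps, peaks and troughs both being counted. Let the covariance of $X$ be comparable to a stationary one with a spectral density. If the paths of $X$ have exactly $d$ continuous derivatives, then the largest number of bumps that can be certified is $d+2$ (Theorem 3.2). With an Ornstein–Uhlenbeck predictor, for example, one can establish a peak and a trough, but never two peaks. Smooth predictors make the inverse problem harder, and yet they raise this ceiling. The negative result uses null parameter functions of arbitrarily large norm, and a known bound on $\int|\beta_0(s,t)|\,ds$ removes the ceiling (Proposition 6.1).

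The ceiling is attained by a lower confidence bound whose coverage holds for every sample size and every predictor distribution, provided that the errors are conditionally symmetric (Theorem 4.2). For Gaussian predictors of Sobolev order $r$ and bounded sections, the bound detects small bumps at the minimax rate (Theorem 3.4). All results concern fully observed predictor curves and sections of $\beta_0$ in the predictor time $s$.

Several tools are borrowed. The resampling step in Theorem 2.2(a) is the one used by Müller, Luo and Barber (2025), and the role of the width recalls Gordon (1988). We use balancing weights as in Zhang and Zhang (2014) and Armstrong and Kolesár (2018), and self-normalization as in Efron (1969). That a sign constraint can replace a norm bound was observed for least squares by Meinshausen (2013) and Slawski and Hein (2013). Lemma 4.1 extends this to several sign changes by a classical interpolation argument (compare Karlin and Studden (1966)).

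Section 2 treats general cones and Section 3 the number of bumps. The procedure is described in Section 4, and consequences for the medfly study are discussed in Section 5. Section 6 contains further results, and Section 7 all proofs.

## 2. Functional linear regression and refutable hypotheses

We observe independent copies $(X_i,Y_i)$, $i=1,\dots,n$, of a pair satisfying (1.1), with $X\in L_2=L_2[0,1]$. The sections $b_t=\beta_0(\cdot,t)$ are assumed to lie in $L_2$, so that $Y(t)=\langle X,b_t\rangle+\varepsilon(t)$. We fix $\alpha\in(0,1)$. The level of our procedures rests on the following condition alone.

**Condition (C1).** For each $t$, the conditional distribution of $\varepsilon(t)$ given $X$ is symmetric about zero.

If the model has an intercept, or if $\varepsilon$ is independent of $X$ but asymmetric, then differences of disjoint pairs of observations satisfy (1.1) and (C1). Power is mostly studied in a narrower model.

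**Condition (C2).** $X$ is a centered Gaussian element of $L_2$ with injective covariance operator $R_{XX}$. The error $\varepsilon$ is a centered, square-integrable Gaussian process, independent of $X$, with $\sigma^2=\operatorname{var}\varepsilon(t)>0$ at the time $t$ under study.

Under (C2), we write $P_X$ for the law of $X$ and $\|b\|_X=\langle b,R_{XX}b\rangle^{1/2}$ for the prediction norm. A *cone* is a non-empty set $K\subset L_2$ that is closed under multiplication by non-negative numbers. It need not be convex. Its *Gaussian width* is
$$
W(K)=E\sup\{\langle X,b\rangle: b\in K,\ \|b\|_X\le1\}.
$$

**Definition 2.1.** A *design* is a centered law on $L_2$ with finite second moment and injective covariance operator. Fix the law of $\varepsilon$ and take $\varepsilon$ independent of $X$. A test of $b_t\in K$ has *design-free level* $\alpha$ if it rejects with probability at most $\alpha$ for every design and every $\beta_0$ with $b_t\in K$. It has *Gaussian level* $\alpha$ if this holds for those designs that are Gaussian and mutually absolutely continuous with $P_X$.

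Gaussian level is the weaker requirement. In both cases the test may use the whole response curves and the law of $\varepsilon$.

Let $u_1,u_2,\dots$ be dense in $L_2$. Put $y_j=\{2\log(2^{j+1}/\alpha)\}^{1/2}$, $r_i(b)=Y_i(t)-\langle X_i,b\rangle$ and
$$
T_n=\inf_{b\in K}\max_{j\le n}\Bigl[\Bigl|\sum_i\langle X_i,u_j\rangle r_i(b)\Bigr|-y_j\Bigl\{\sum_i\langle X_i,u_j\rangle^2r_i(b)^2\Bigr\}^{1/2}\Bigr].
$$

**Theorem 2.2 (Dichotomy for conic hypotheses).** *Assume (C2) and let $K$ be a cone.*

(a) *If $W(K)=\infty$, then every test of design-free level $\alpha$ has power at most $\alpha$, for every $n$ and every $\beta_0$.*

(b) *If $W(K)<\infty$, then $P(T_n>0)\to1$ whenever $\inf_{b\in K}\|b_t-b\|_X>0$.*

*For every cone, the test that rejects when $T_n>0$ has level $\alpha$ under (C1) alone.*

The positive distance in (b) is necessary, by Lemma 7.1 below. Under a stronger condition on $K$, assuming a Gaussian design does not help.

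**Theorem 2.3.** *Assume (C2). Suppose that the cone $K$ contains functions $k_j$ with $\|k_j\|_X=1$ such that $\langle X,k_j\rangle\to0$ weakly in $L_2(P)$. Then every test of Gaussian level $\alpha$ has power at most $\alpha$, for every $n$ and every $\beta_0$.*

**Example 2.4.** Let $J\subset[0,1]$ be an interval of length less than one, and let $K$ consist of the functions that vanish on $J$. This infinite-dimensional subspace contains a $\|\cdot\|_X$-orthonormal sequence, so Theorem 2.3 applies. In particular, the presence of a bump *inside $J$* cannot be certified. This is a version of the theorem of Lundborg, Shah and Peters (2022).

## 3. The number of bumps

Although bumps cannot be located without further assumptions, they can to some extent be counted. We extend each $b\in L_2$ by zero to the real line, and at a Lebesgue point $s$ we let $b(s)$ denote the Lebesgue value. Numbers or intervals $I_0,\dots,I_{p+1}$ are said to *zigzag* if $I_0<I_1>I_2<\cdots$ or $I_0>I_1<I_2>\cdots$. For intervals, the inequalities are to hold between all their points.

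**Definition 3.1.** The *number of bumps* $N(b)$ is the supremum of all $p\ge1$ such that $b(s_0),\dots,b(s_{p+1})$ zigzag for some Lebesgue points $s_0<\dots<s_{p+1}$. We put $N(0)=0$ and $K_p=\{b:N(b)\le p\}$.

For a piecewise monotone function, $N(b)$ counts the peaks and troughs of the extended function. Thus two peaks and the trough between them count as three bumps. Each $K_p$ is a cone. A statistic $\tilde N$ is a *design-free*, respectively *Gaussian*, *lower confidence bound* if $P\{\tilde N>N(b_t)\}\le\alpha$ in the corresponding models of Definition 2.1.

Write $\hat b(\omega)=\int e^{i\omega s}b(s)\,ds$ and $C^d=C^d[0,1]$.

**Condition (C3).** $X$ has continuous paths. There are constants $0<c\le C<\infty$ and an even, integrable $f\ge0$ with $\int f>0$ such that
$$
c\int|\hat b|^2f\,d\omega\le\|b\|_X^2\le C\int|\hat b|^2f\,d\omega\qquad\text{for all }b\in L_2 .
$$

This covers every continuous stationary Gaussian process with a spectral density, as well as non-stationary processes with comparable covariance. Let
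$$
d_X=\sup\{d: X\in C^d\text{ almost surely}\}\in\{0,1,\dots,\infty\}.
$$
The statistic $\hat N(t)$ below is constructed in Section 4. It is a lower confidence bound under (C1), and uses neither $f$ nor $d_X$.

**Theorem 3.2 (Smoothness threshold).** *Assume (C2) and (C3).*

(a) *$P\{\hat N(t)\ge p\}\to1$ for every integer $p\le\min\{N(b_t),d_X+2\}$.*

(b) *If $d_X<\infty$, then every design-free lower confidence bound satisfies $P(\tilde N>d_X+2)\le\alpha$, for every $n$ and every $\beta_0$.*

(c) *If $d_X<\infty$ and $\int\omega^{2d_X+2}f(\omega)\,d\omega=\infty$, then (b) also holds for every Gaussian lower confidence bound.*

The reason for the threshold is that a function with $k+1$ bumps can imitate the $k$th derivative of a point mass. The hypothesis $K_{k+1}$ therefore contains smoothed $k$th difference quotients of $X$ at all positions and scales. If $X\notin C^k$, these are rich enough to fit any finite sample.

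**Example 3.3.** We say that $X$ has *Sobolev order* $r>1/2$ if (C3) holds with $f(\omega)=(1+\omega^2)^{-r}$. The stationary Matérn process with this spectral density is in $C^d$ exactly when $d<r-1/2$. By Lemma 7.2, the same is true of $X$. Hence $p$ bumps can be certified if and only if $p<r+3/2$, and part (c) applies. The Ornstein–Uhlenbeck process has $r=1$, so its ceiling is two bumps. For the covariance $\exp\{-(s-s')^2\}$, we have $d_X=\infty$ and there is no ceiling.

Below the ceiling, we can say how large the bumps must be. Let $\mathcal B_p(a,h)$ be the set of functions $b$ with $|b|\le1$ that have the following property. There are disjoint intervals $J_0<\dots<J_{p+1}$ in $\mathbb R$, each of length $h$, such that one of the functions $\pm b$ is, on every odd-numbered interval, at least $a$ above its values on the neighboring intervals. Put
$$
a_n(h)=\Bigl\{\frac{\log(e/h)}{nh^{2r+1}}\Bigr\}^{1/2},\qquad 0<h\le1 .
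$$

**Theorem 3.4 (Detection rate).** *Assume (C2), and let $X$ have Sobolev order $r$. For each $p\ge1$ and $\gamma\in(0,1)$, there are positive constants $C_1,c_1,h_0$, not depending on $n$, $a$, $h$ or $\beta_0$, with the following properties.*

(a) *If $p<r+3/2$ and $C_1a_n(h)\le a\le1$, then $P\{\hat N(t)\ge p\}\ge1-\gamma$ whenever $b_t\in\mathcal B_p(a,h)$.*

(b) *If $h\le h_0$ and $0<a\le c_1\min\{1,a_n(h)\}$, then every test that has level $\alpha$ at $\beta_0=0$, under the true laws of $X$ and $\varepsilon$, has power at most $\alpha+\gamma$ at some $\beta_0$ with $b_t\in\mathcal B_p(a,h)$.*

Thus, below the ceiling, not knowing the two distributions costs at most a constant factor in height.

## 4. Inference procedures

### 4.1. Preliminaries

For $\psi\in C^d$ and $b\in L_2$, let
$$
\|\psi\|_{(d)}=\max_{j\le d}\sup_s|\psi^{(j)}(s)|,\qquad \|b\|_{(d)}^*=\sup\{|\langle\psi,b\rangle|:\|\psi\|_{(d)}\le1\}.
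$$
Note that $\|b\|^*_{(d)}\le\int|b|$. Write $e_j(s)=s^j$. The procedure exploits the fact that, for functions with few bumps, finitely many moments control this dual norm.

**Lemma 4.1.** *If $N(b)\le d+1$, then $\|b\|^*_{(d)}\le8\max_{0\le j\le d}|\langle e_j,b\rangle|$.*

Fix a $C^\infty$ probability density $\varphi$ that is positive exactly on $(-1,1)$. The *kernels* are
$$
\varphi_{lk}(s)=2^l\varphi(2^ls-k),\qquad l\ge0,\quad 2^l\le n,\quad k\in\mathbb Z .
$$
The support of a kernel means the open interval on which it is positive. Only kernels with $0\le k\le2^l$ meet $(0,1)$, and we call these *active*.

We seek statements that hold simultaneously over a fixed set $\mathcal T$ of $m$ response times, which includes the time $t$ of Section 3. Put
$$
x_{d,l}=\{2\log(2^{d+2l+5}m/\alpha)\}^{1/2}.
$$
At order $d$, we set $x_\psi=x_{d,l}$ for $\psi=\varphi_{lk}$ and $x_\psi=x_{d,d}$ for $\psi=e_0,\dots,e_d$.

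### 4.2. A lower confidence bound for the number of bumps

Carry out steps (i)–(iii) for each $d\le n$ such that $X_1,\dots,X_n\in C^d$.

(i) For each active kernel $\psi$, restricted to $[0,1]$, and for $\psi=e_0,\dots,e_d$, solve the strictly convex problem
$$
D_\psi^2=\min_{w\in\mathbb R^n}\Bigl\{\sum_iw_i^2\bigl(1+\|X_i\|_{(d)}^2\bigr)+\Bigl\|\psi-\sum_iw_iX_i\Bigr\|_{(d)}^2\Bigr\}. \tag{4.1}
$$
With the minimizing weights, let $\hat\mu_\psi=\sum_iw_iY_i(t)$ and $\hat s_\psi=\{\sum_iw_i^2Y_i(t)^2\}^{1/2}$ for each $t\in\mathcal T$.

(ii) Let $\kappa_d=8(1+x_{d,d})\max_{j\le d}D_{e_j}$. If $\kappa_d>1/2$, discard the order $d$. Otherwise put
$$
\hat M=16\max_{j\le d}\bigl(|\hat\mu_{e_j}|+x_{d,d}\hat s_{e_j}\bigr).
$$

(iii) For each active kernel, let $I_\psi$ be the closed interval
$$
\hat\mu_\psi\pm\{x_\psi\hat s_\psi+(1+x_\psi)D_\psi\hat M\}, \tag{4.2}
$$
and let $I_\psi=\{0\}$ for the other kernels. Let $S_d(t)$ be the largest $p\ge1$ such that the intervals of some $p+2$ kernels with disjoint supports zigzag when read from left to right. If there is no such $p$, put $S_d(t)=0$.

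(iv) Finally, let $\hat N(t)=\max_d\min\{S_d(t),d+2\}$. The maximum is over the retained orders, and equals zero if there are none.

The intervals (4.2) are guaranteed to cover the local averages $\langle\psi,b_t\rangle$ only when $N(b_t)\le d+1$. If they display $d+2$ bumps, then that hypothesis has contradicted itself.

### 4.3. Coverage and consistency

**Theorem 4.2 (Finite-sample coverage).** *Under (C1), for every $n$ and every distribution of $X$,*
$$
P\{\hat N(t)\le N(b_t)\text{ for all }t\in\mathcal T\}\ge1-\alpha .
$$

The positive half of Theorem 3.2 requires neither Gaussianity nor any moment of the predictor.

**Theorem 4.3.** *Assume (C1) and $E\{\varepsilon(t)^2\mid X\}\le\sigma^2$ for some $t\in\mathcal T$. Suppose that $X\in C^d$ almost surely, and that no non-zero continuous linear functional on $C^d$ vanishes almost surely at $X$. Then $P[\hat N(t)\ge\min\{N(b_t),d+2\}]\to1$.*

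## 5. Consequences for the medfly mortality study

He *et al.* (2010) report strong effects of male mortality near days 10 and 20, a negative effect near day 30 and a positive one near day 40. A section showing this pattern has at least five bumps, including the dip between the first two peaks.

Under (C2) and (C3), design-free certification of five bumps is possible in large samples exactly when the male hazard trajectories have three continuous derivatives. For the first two peaks alone, one derivative is needed. If (1.1) holds for rougher trajectories, smoothing them beforehand does not help, since Theorem 3.2(b) covers all functions of the data. Attaching the bumps to particular ages requires an additional assumption (Example 2.4), and a bound on the total absolute effect suffices (Proposition 6.1).

We have not reanalyzed these data. Our constants are conservative, and we make no claim about power with 46 cages.

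## 6. Additional results

An a priori bound removes the ceiling and allows bumps to be located.

**Proposition 6.1.** *Assume (C1), let $X$ have continuous paths, and suppose that $\int|b_t|\le M$ for all $t\in\mathcal T$, with $M$ known. Form the intervals (4.2) with $d=0$ and with $M$ in place of $\hat M$, omitting step (ii).*

(a) *With probability at least $1-\alpha$, we have $\langle\psi,b_t\rangle\in I_\psi$ for all kernels $\psi$ and all $t\in\mathcal T$.*

(b) *Assume also (C2) and Sobolev order $r$. For every $p\ge1$ and $\gamma\in(0,1)$, there is a constant $C_2$ with the following property. If $C_2(1+M)a_n(h)\le a\le1$ and $b_t\in\mathcal B_p(a,h)$, then, with probability at least $1-\gamma$, the intervals of some kernels supported in $J_0,\dots,J_{p+1}$ zigzag.*

The next lemma explains why infinite width is an obstacle.

**Lemma 6.2 (Approximate interpolation).** *Assume (C2) and $W(K)=\infty$. For every $q\ge1$ and $b_0\in L_2$, independent copies $X_1,\dots,X_q$ of $X$ satisfy*
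$$
\inf_{b\in K}\sum_{i=1}^q\langle X_i,b-b_0\rangle^2=0\qquad\text{almost surely.}
$$

The last two lemmas control the intervals of Section 4.2.

**Lemma 6.3.** *Assume (C1), $E\{\varepsilon(t)^2\mid X\}\le\sigma^2$ and $X\in C^d$. Let $F$ be a finite set of active kernels, let $z>0$ and put $L=\|b_t\|_{(d)}^*+z\sigma$. With probability at least $1-2(|F|+d+1)/z^2$,*
$$
|\hat\mu_\psi-\langle\psi,b_t\rangle|\le D_\psi L,\qquad \hat s_\psi\le D_\psi L\qquad\text{for all }\psi\in F\cup\{e_0,\dots,e_d\}. \tag{6.1}
$$
*If (6.1) holds and $\kappa_d\le1/2$, then, for each $\psi\in F$, all points of $I_\psi$ are within $18\,d!\,(1+x_\psi)D_\psi L$ of $\langle\psi,b_t\rangle$.*

**Lemma 6.4.** *Let $X$ be centered Gaussian with paths in $C^d$, and let $n\ge3$. If $\psi\in C^d$ satisfies $|\langle\psi,b\rangle|\le v\|b\|_X$ for all $b\in L_2$, then*
$$
ED_\psi^2\le v^2\bigl(1+9E\|X\|_{(d)}^2\bigr)/(n-2).
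$$

## 7. Proofs

We use the following standard facts about centered Gaussian processes (Ledoux and Talagrand (1991), Chapter 3).

- The maximum of finitely many variables with variances at most one deviates from its mean by more than $x$ with probability at most $2e^{-x^2/2}$.
- An index set with finite expected supremum is totally bounded in the canonical metric (Sudakov).
- Larger increment variances give a larger expected supremum (Sudakov–Fernique).
- The norm of a Gaussian element of a separable Banach space has all moments (Fernique).

Suprema and infima over subsets of $L_2$ will involve only continuous functions of $b$. They can therefore be taken over countable subsets and are measurable.

For Gaussian $X$, let $\mathcal G$ be the closure of $\{\langle X,b\rangle:b\in L_2\}$ in $L_2(P)$. If $\zeta\in\mathcal G$ has unit variance, then
$$
X=\zeta\psi_\zeta+X^\perp,\qquad\psi_\zeta=E[\zeta X],\qquad|\langle\psi_\zeta,b\rangle|\le\|b\|_X, \tag{7.1}
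$$
where $X^\perp$ is independent of $\zeta$. Conversely, if $|\langle\psi,b\rangle|\le v\|b\|_X$ for all $b$, then the Riesz theorem gives $\psi=v'\psi_\zeta$ for some such $\zeta$ and some $0\le v'\le v$.

Under (C1), conditioning on the $X_i$ and the $|\varepsilon_i(t)|$ and applying Hoeffding's inequality gives
$$
P\Bigl[\Bigl|\sum_iw_i\varepsilon_i(t)\Bigr|>x\Bigl\{\sum_iw_i^2\varepsilon_i(t)^2\Bigr\}^{1/2}\Bigr]\le2e^{-x^2/2} \tag{7.2}
$$
for all weights that are functions of $X_1,\dots,X_n$.

For a test $\chi$, let $\bar\chi(x_1,\dots,x_n)$ be its rejection probability under $\beta_0$, given the predictors. We write $E_Q$ for expectation when the predictors are drawn independently from $Q$.

**Lemma 7.1.** *Let $\varepsilon$ be as in (C2), and let $\chi$ have level $\alpha$ for $b_t\in K$ under the design $Q$. Then, for all $\beta_0$ and all $b\in K$,*
$$
E_Q\bar\chi\le\alpha+\{nE_Q\langle X,b-b_t\rangle^2\}^{1/2}/(2\sigma).
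$$

*Proof.* Put $g(t')=\operatorname{cov}\{\varepsilon(t'),\varepsilon(t)\}/\sigma^2$. Then $g(t)=1$, and $\varepsilon-\varepsilon(t)g$ is independent of $\varepsilon(t)$. The parameter function $\beta_0(s,t')+\{b(s)-b_t(s)\}g(t')$ has section $b$ at time $t$, so it satisfies the null hypothesis. Passing to it from $\beta_0$ has the same effect as shifting $\varepsilon_i(t)$ by $\langle X_i,b-b_t\rangle$ while keeping $\varepsilon_i-\varepsilon_i(t)g$ fixed. The conditional Kullback–Leibler divergence is therefore at most $\sum_i\langle X_i,b-b_t\rangle^2/(2\sigma^2)$. Apply Pinsker's and Jensen's inequalities. ∎

**Proof of Lemma 6.2.** As $0\in K$, we may assume $b_0\ne0$. Apply (7.1) with $\zeta=\langle X,b_0\rangle/\|b_0\|_X$, and condition on $\zeta_1,\dots,\zeta_q$. Put
$$
\rho=\Bigl(\sum_i\zeta_i^2\Bigr)^{1/2},\qquad\theta_i=\zeta_i/\rho,\qquad V=\sum_i\theta_iX_i^\perp,\qquad R_i=X_i^\perp-\theta_iV .
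$$
Then $V$ has the law of $X^\perp$ and is independent of $(R_i)$. On $S=\{b\in K:\|b\|_X\le1\}$, we have $E\sum_i\langle R_i,b\rangle^2\le q$. Moreover,
$$
\langle X_i,b\rangle=\theta_i\{\rho\langle\psi_\zeta,b\rangle+\langle V,b\rangle\}+\langle R_i,b\rangle,\qquad\langle X_i,b_0\rangle=\theta_i\rho\|b_0\|_X .
$$

Since $W(K)=\infty$, concentration of maxima over increasing finite subsets of $S$ shows that $\sup_S\langle X,b\rangle=\infty$ almost surely. By (7.1), the same holds for $V$. Given $A>\rho$, let $b_A$ be the first element of a fixed countable dense subset of $S$ with $\langle V,b_A\rangle\ge A$. Set
$$
\lambda=\frac{\rho\|b_0\|_X}{\rho\langle\psi_\zeta,b_A\rangle+\langle V,b_A\rangle},\qquad\text{so that}\qquad0<\lambda\le\frac{\rho\|b_0\|_X}{A-\rho}.
$$
Then $\lambda b_A\in K$ and $\langle X_i,\lambda b_A-b_0\rangle=\lambda\langle R_i,b_A\rangle$. As $b_A$ is a function of $V$, the conditional mean of the infimum in the lemma is at most $q\rho^2\|b_0\|_X^2/(A-\rho)^2$. Let $A\to\infty$. ∎

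**Proof of Theorem 2.2.** The statement on the level follows by evaluating the bracket in $T_n$ at $b=b_t$ and summing (7.2) over $j$.

(a) Draw $X_1,\dots,X_q$ from $P_X$, and let $Q$ put mass $1/(2q)$ at each of $\pm X_1,\dots,\pm X_q$. For $0<\eta<1$, the law $(1-\eta)Q+\eta P_X$ is a design. Apply Lemma 7.1 to it and let $\eta\to0$. This shows that the inequality of that lemma holds for $Q$ and every $b\in K$. By Lemma 6.2, $E_Q\bar\chi\le\alpha$ almost surely.

With probability at least $1-n^2/(2q)$, the $n$ draws from $Q$ use distinct indices. Given this event, and after averaging over $X_1,\dots,X_q$, the draws have law $P_X^{\otimes n}$. Hence $\{1-n^2/(2q)\}E_{P_X}\bar\chi\le\alpha$. Let $q\to\infty$.

(b) Let $\delta=\inf_{b\in K}\|b_t-b\|_X$, and put
$$
\mathcal D=\{(b_t-b)/\|b_t-b\|_X:b\in K\},\qquad\Phi(x)=\sup_{\Delta\in\mathcal D}|\langle x,\Delta\rangle| .
$$
For $b\in K$, we have $\|b\|_X\le(1+\|b_t\|_X/\delta)\|b_t-b\|_X$. Consequently,
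$$
E\Phi(X)\le2(1+\|b_t\|_X/\delta)W(K)+\|b_t\|_X/\delta<\infty .
$$
Thus $\Phi(X)$ has all moments, and $\mathcal D$ is totally bounded in $\|\cdot\|_X$. There is therefore a finite set of indices $j$ such that each $\Delta\in\mathcal D$ satisfies $\|u_j-\Delta\|_X\le1/2$ for one of them. For that index, $1/2\le\|u_j\|_X\le3/2$, and $\zeta=\langle X,u_j\rangle/\|u_j\|_X$ satisfies $\langle\psi_\zeta,\Delta\rangle\ge1/3$.

For each of these finitely many $\zeta$, (7.1) gives
$$
\sup_{\Delta\in\mathcal D}\Bigl|\frac1n\sum_i\zeta_i\langle X_i,\Delta\rangle-\langle\psi_\zeta,\Delta\rangle\Bigr|\le\Bigl|\frac1n\sum_i\zeta_i^2-1\Bigr|+\Phi\Bigl(\frac1n\sum_i\zeta_iX_i^\perp\Bigr)=O_p(n^{-1/2}).
$$
Here we used that, given the $\zeta_i$, the sum $\sum_i\zeta_iX_i^\perp$ has the law of $(\sum_i\zeta_i^2)^{1/2}X^\perp$.

Now write $r_i(b)=\varepsilon_i(t)+\rho\langle X_i,\Delta\rangle$, where $\rho=\|b_t-b\|_X\ge\delta$. The sums $\sum_i\zeta_i^2\varepsilon_i(t)^2$ and $\sum_i\zeta_i^2\Phi(X_i)^2$ are $O_p(n)$, and $\sum_i\zeta_i\varepsilon_i(t)=O_p(n^{1/2})$. For the index attached to $\Delta$, the bracket in $T_n$, divided by $\|u_j\|_X$, is therefore at least
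$$
n\rho/3-(1+\rho)O_p(n^{1/2}),
$$
uniformly in $b\in K$. Hence $P(T_n\ge n\delta/8)\to1$. ∎

**Proof of Theorem 2.3.** Let $\xi_j=\langle X,k_j\rangle$, $\psi_j=E[\xi_jX]$ and $U=\langle X,b_t\rangle$. Put $c_j=E[\xi_jU]$ and $U_j=U-c_j\xi_j$. Weak convergence gives $c_j\to0$. It also gives $\|\psi_j\|\to0$ in $L_2$, by dominated convergence in the eigenbasis of $R_{XX}$.

Fix $\eta>0$ and an independent standard normal variable $Z$. Let $Q_j$ be the law of the centered Gaussian element
$$
X^{(j)}=(X-\xi_j\psi_j)+(U_j+\eta Z)\psi_j .
$$
The variable $U_j$ is a function of $X-\xi_j\psi_j$. Thus $Q_j$ differs from $P_X$ only in the conditional law of the coordinate $\xi_j$, which is $\mathcal N(U_j,\eta^2)$ instead of $\mathcal N(0,1)$. The two laws are therefore mutually absolutely continuous. Their Kullback–Leibler divergence is $(\eta^2+EU_j^2-1-\log\eta^2)/2$, which is bounded in $j$. It follows that the densities $dQ_j^{\otimes n}/dP_X^{\otimes n}$ are uniformly integrable.

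Also $X^{(j)}\to X$ in probability. Approximating $\bar\chi$ in $L_1(P_X^{\otimes n})$ by bounded continuous functions and using uniform integrability, we obtain $E_{Q_j}\bar\chi\to E_{P_X}\bar\chi$. Finally,
$$
\langle X^{(j)},k_j-b_t\rangle=\eta Z-c_j(U_j+\eta Z),
$$
whose second moment tends to $\eta^2$. Lemma 7.1 yields $E_{P_X}\bar\chi\le\alpha+n^{1/2}\eta/(2\sigma)$. Let $\eta\to0$. ∎

**Proof of Lemma 4.1.** Let $b\neq0$, and suppose that $b$ alternates strictly in sign at $k+1$ Lebesgue points. Adding the points $-1$ and $2$ gives a zigzag with $k+1$ bumps, so $k\le d$. Take $k$ maximal. The Lebesgue points at which $b\ne0$ then fall into $k+1$ consecutive runs of constant sign, separated by points $\tau_1\le\dots\le\tau_k$ of $[0,1]$.

Put $\pi_j(s)=\prod_{i\le j}(s-\tau_i)$, with $\pi_0=1$, and let $\mu=\max_{j\le d}|\langle e_j,b\rangle|$. The absolute coefficients of $\pi_j$ sum to at most $2^j$, so $|\langle\pi_j,b\rangle|\le2^j\mu$. Since $\pi_kb$ has constant sign almost everywhere, we also have $\int|\pi_kb|\le2^k\mu$.

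Newton's interpolation formula reads
$$
\psi(s)=\sum_{j<k}\psi[\tau_1,\dots,\tau_{j+1}]\pi_j(s)+\psi[\tau_1,\dots,\tau_k,s]\pi_k(s).
$$
A divided difference of order $j\le d$ is at most $\|\psi\|_{(d)}/j!$ in absolute value. Therefore
$$
|\langle\psi,b\rangle|\le\mu\|\psi\|_{(d)}\sum_{j\le k}2^j/j!\le8\mu\|\psi\|_{(d)}.\qquad∎
$$

**Proof of Theorem 4.2.** Apply (7.2) with $x=x_\psi$ to every order $d$, every $\psi$ in step (i) and every $t\in\mathcal T$. There are at most $2^{l+1}$ active kernels at level $l$. The total failure probability is thus at most
$$
\alpha\sum_{d\ge0}2^{-d-2}\Bigl\{\sum_{l\ge0}2^{l+1}4^{-l-1}+(d+1)4^{-d-1}\Bigr\}\le\alpha .
$$
We work on the complementary event.

By (4.1), both $|\langle\psi-\sum_iw_iX_i,b_t\rangle|$ and $(\sum_iw_i^2\langle X_i,b_t\rangle^2)^{1/2}$ are at most $D_\psi\|b_t\|_{(d)}^*$. Since $\varepsilon_i(t)=Y_i(t)-\langle X_i,b_t\rangle$, the triangle inequality gives
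$$
|\hat\mu_\psi-\langle\psi,b_t\rangle|\le x_\psi\hat s_\psi+(1+x_\psi)D_\psi\|b_t\|_{(d)}^* . \tag{7.3}
$$

Consider a retained order $d$. If $N(b_t)\ge d+2$, then $\min\{S_d(t),d+2\}\le N(b_t)$ trivially. Otherwise, Lemma 4.1 and (7.3) give
$$
\|b_t\|^*_{(d)}\le\hat M/2+\kappa_d\|b_t\|^*_{(d)},
$$
and hence $\|b_t\|^*_{(d)}\le\hat M$. By (7.3), each $I_\psi$ then contains $\langle\psi,b_t\rangle$.

A zigzag of intervals is therefore a zigzag of local averages. In the support of each kernel involved, choose a Lebesgue point at which $b_t$ is at least its average if the position is high, and at most its average if the position is low. The values at these points zigzag, so $S_d(t)\le N(b_t)$. ∎

**Proof of Lemma 6.3.** Given the predictors, both $\{\sum_iw_i\varepsilon_i(t)\}^2$ and $\sum_iw_i^2\varepsilon_i(t)^2$ have mean at most $\sigma^2D_\psi^2$. Markov's inequality and the two bounds preceding (7.3) give (6.1).

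Since $\|e_j\|_{(d)}\le d!$, (6.1) and $\kappa_d\le1/2$ imply
$$
\hat M\le16\,d!\,\|b_t\|^*_{(d)}+2\kappa_dL\le17\,d!\,L .
$$
Insert this and (6.1) into (4.2). ∎

**Proof of Theorem 4.3.** We first show that $D_\psi\to0$ almost surely for each $\psi\in C^d$. Consider the elements $\psi'=E[\zeta(X)X]$, where $\zeta$ is bounded, measurable and zero outside a ball of $C^d$. They form a linear space. If a continuous functional $\Lambda$ annihilates this space, then taking $\zeta=\operatorname{sign}\Lambda(X)$ on increasing balls shows that $\Lambda(X)=0$ almost surely, so $\Lambda=0$. The space is thus dense in $C^d$.

With $w_i=\zeta(X_i)/n$, the first term of (4.1) is $O(1/n)$. Also $\sum_iw_iX_i\to\psi'$, by the strong law of large numbers in a separable Banach space. Hence $\limsup D_\psi\le\|\psi-\psi'\|_{(d)}$, which can be made arbitrarily small. In particular, $\kappa_d\to0$.

Let $p=\min\{N(b_t),d+2\}$. We may assume $p\ge1$. Choose Lebesgue points $s_0<\dots<s_{p+1}$ at which the values of $b_t$ zigzag. For a sufficiently large fixed $l$, the kernels $\varphi_{lk}$ with $k=\lfloor2^ls_j\rfloor$ have disjoint supports, and their local averages zigzag. By Lemma 6.3 with $z$ arbitrarily large, their intervals shrink in probability to these averages. Hence $P\{S_d(t)\ge p\}\to1$. ∎

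**Lemma 7.2.** *Let $X$ and $\tilde X$ be centered Gaussian elements of $L_2$ with $\|b\|_X\le\|b\|_{\tilde X}$ for all $b$. If $\tilde X\in C^k$ almost surely, then so is $X$.*

*Proof.* There is a centered Gaussian $X'$, independent of $X$, such that $X+X'$ and $X-X'$ both have the law of $\tilde X$. Their average is $X$. ∎

**Proof of Theorem 3.2.** (a) Let $d\le d_X$ be finite. We verify the condition of Theorem 4.3. Suppose that $\Lambda(X)=0$ almost surely for a continuous functional $\Lambda$ on $C^d$.

For a bounded Borel set $A$, put $\psi(s)=\int_A\cos(\omega s)f(\omega)\,d\omega$. By Cauchy–Schwarz and (C3), $|\langle\psi,b\rangle|\le v\|b\|_X$ for some $v$. Thus $\psi$ is a multiple of some $E[\zeta X]$, and $\Lambda(\psi)=0$. Since $A$ is arbitrary, the entire function $\omega\mapsto\Lambda(\cos\omega\,\cdot)$ vanishes almost everywhere on $\{f>0\}$, and hence identically. The same holds with the sine. Differentiating at $\omega=0$ shows that $\Lambda$ annihilates all polynomials. These are dense in $C^d$, so $\Lambda=0$.

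(b) and (c). Put $k=d_X+1$. The event $\{\tilde N>k+1\}$ defines a level $\alpha$ test of $b_t\in K_{k+1}$. Let $G$ be the probability density proportional to $(1-s^2)_+^{k+2}$. For $[\tau-\eta,\tau+\eta]\subset[0,1]$, put
$$
b_{\tau,\eta}(s)=\eta^{-k-1}G^{(k)}\{(s-\tau)/\eta\}.
$$
The function $G^{(k+1)}$ is continuous, and on $[-1,1]$ it equals $1-s^2$ times a polynomial of degree $k+1$. It has at most $k+1$ sign changes, so $\pm b_{\tau,\eta}\in K_{k+1}$ by the mean value theorem. Furthermore,
$$
\hat b_{\tau,\eta}(\omega)=(-i\omega)^ke^{i\omega\tau}\hat G(\eta\omega),\qquad|\hat G|\le\hat G(0)=1. \tag{7.4}
$$

Suppose first that $\int\omega^{2k}f=\infty$. By Fatou's lemma, $\|b_{1/2,\eta}\|_X\to\infty$ as $\eta\to0$. The functions $\hat b_{1/2,\eta}/\|b_{1/2,\eta}\|_X$ are bounded in $L_2(f\,d\omega)$ and tend to zero uniformly on bounded sets, so they converge weakly to zero. By (C3), the map $\langle X,b\rangle\mapsto\hat b$ extends to an isomorphism of $\mathcal G$ onto a closed real subspace of $L_2(f\,d\omega)$. Theorem 2.3 therefore applies to $K_{k+1}$. This proves (c), and also (b) in this case.

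Now suppose that $A^2=\int\omega^{2k}f<\infty$. Let $X_0$ be the stationary Gaussian process with spectral density $f$. Its $k$th mean-square derivative $X_0^{(k)}$ is stationary and mean-square continuous. By Belyaev (1961), a separable version of such a process is either almost surely continuous or almost surely unbounded on every interval. Continuity would give $X_0\in C^k$ by integration, and then $X\in C^k$ by Lemma 7.2. This contradicts $k>d_X$, so $X_0^{(k)}$ is unbounded.

By (7.4), $\|b_{\tau,\eta}\|_{X_0}\le A$, and $\langle X_0,b_{\tau,\eta}\rangle\to(-1)^kX_0^{(k)}(\tau)$ in mean square. Let $W_0$ denote the width of $K_{k+1}$ for $X_0$. Then, for every finite $F\subset(0,1)$,
$$
E\max_{\tau\in F}|X_0^{(k)}(\tau)|\le AW_0 .
$$
Hence $W_0=\infty$. The Sudakov–Fernique inequality and (C3) give $W(K_{k+1})\ge(c/C)^{1/2}W_0=\infty$. Theorem 2.2(a) completes the proof. ∎

**Proof of Lemma 6.4.** By homogeneity, we may take $v=1$ and $\psi=\psi_\zeta$. Put $B^2=E\|X\|^2_{(d)}$. The Cauchy–Schwarz and Jensen inequalities give $\|\psi\|_{(d)}\le B$ and $E\|X^\perp\|_{(d)}^2\le B^2$.

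Take $w_i=\zeta_i/\sum_j\zeta_j^2$. Then
$$
\sum_iw_iX_i-\psi=\sum_iw_iX_i^\perp,\qquad E\sum_iw_i^2=\frac1{n-2},\qquad E\sum_iw_i^2\zeta_i^2=\frac3{n+2}.
$$
Given the $\zeta_i$, the first sum has the law of $(\sum_iw_i^2)^{1/2}X^\perp$. Using $\|X_i\|_{(d)}^2\le2\zeta_i^2B^2+2\|X_i^\perp\|_{(d)}^2$, we find that the expected objective in (4.1) is at most $(1+6B^2+2B^2+B^2)/(n-2)$. ∎

**Proof of Theorem 3.4.** Below, $A_1,A_2,\dots$ are constants that do not depend on $n$, $a$, $h$ or $\beta_0$.

(a) Put $d=\max(p-2,0)$. Then $d<r-1/2$, so $X\in C^d$. For $\psi\in C_c^\infty(\mathbb R)$, Plancherel's identity and (C3) give
$$
|\langle\psi,b\rangle|\le A_1\Bigl\{\int|\hat\psi|^2(1+\omega^2)^r\,d\omega\Bigr\}^{1/2}\|b\|_X .
$$
Apply this to the kernels and to smooth extensions of the $e_j$. Lemma 6.4 then yields
$$
ED_{\varphi_{lk}}^2\le A_22^{l(2r+1)}/n,\qquad ED_{e_j}^2\le A_2/n. \tag{7.5}
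$$

Let $l$ be the smallest integer with $3\cdot2^{-l}\le h$. Then $2^l<6/h$, and each of $J_0,\dots,J_{p+1}$ contains the support of a kernel of level $l$. The local averages of $b_t$ under these kernels zigzag, with consecutive differences at least $a$ in absolute value.

The inequality $C_1a_n(h)\le1$ implies $n\ge C_1^2/h$. For large $C_1$, we therefore have $n\ge\max(2^l,d,3)$. Also $x_{d,l}\le A_3\{\log(e/h)\}^{1/2}$ and $\|b_t\|^*_{(d)}\le1$.

Use (7.5) with Markov's inequality, and Lemma 6.3 with $z$ depending only on $p$ and $\gamma$. With probability at least $1-\gamma$, we obtain $\kappa_d\le A_4n^{-1/2}$, and, provided that this is at most $1/2$, the $p+2$ intervals lie within $A_4a_n(h)$ of the local averages. If $C_1>2A_4$, the order $d$ is retained and the intervals zigzag. Hence $\hat N(t)\ge p$.

(b) Choose an integer $\ell\ge\max(r,p+1)$ and a non-zero $H\in C_c^\infty(\mathbb R)$. By repeated use of the mean value theorem, $H^{(\ell)}$ alternates in sign at $\ell+1$ points. After rescaling and translation, we may assume that $H$ is supported in $(0,\lambda)$, and that $H^{(\ell)}$ is alternately at least $1$ and at most $-1$ on $p+2$ disjoint unit intervals.

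Put $h_0=1/\lambda$, $J=\lfloor1/(\lambda h)\rfloor$ and
$$
k_j(s)=aH^{(\ell)}\{s/h-(j-1)\lambda\},\qquad j=1,\dots,J .
$$
For small $c_1$, all the functions $\pm k_j$ belong to $\mathcal B_p(a,h)$. They have disjoint supports, and
$$
(1+\omega^2)^{-r}\le h^{2r}(1+|h\omega|^{-2\ell}).
$$
Plancherel's identity therefore gives $\|\sum_jz_jk_j\|_X^2\le A_5a^2h^{2r+1}\sum_jz_j^2$ for all real $z_j$. Thus the covariance matrix $(c_{jj'})$ of the variables $U_j=\langle X,k_j\rangle/\sigma$ has operator norm at most $v=A_5a^2h^{2r+1}/\sigma^2$. The assumptions on $a$ and $h$ give
$$
v\le A_6c_1^2h^{2r+1},\qquad nv\le A_6c_1^2\log(eJ),\qquad nv^2\le A_7c_1^4. \tag{7.6}
$$
Take $c_1$ so small that $v\le1/10$ and $A_6c_1^2\le1/2$.

With $g$ as in the proof of Lemma 7.1, consider the $2J$ parameter functions $\pm k_j(s)g(t')$. Let $\mathcal L$ be the likelihood ratio of their uniform mixture against $\beta_0=0$. Integrating out the errors shows that $E_0\mathcal L^2$ is the average of $\{E\exp(\pm U_jU_{j'})\}^n$ over $j$, $j'$ and the sign. Now
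$$
E\exp(\pm U_jU_{j'})=\{(1\mp c_{jj'})^2-c_{jj}c_{j'j'}\}^{-1/2}\le\exp(\pm c_{jj'}+5v^2),
$$
where we used $-\log(1-y)\le y+y^2$ for $|y|\le1/2$. Since $\cosh y\le1+y^2e^{|y|}$ and $\sum_{j,j'}c_{jj'}^2\le Jv^2$,
$$
E_0\mathcal L^2\le e^{5nv^2}J^{-2}\sum_{j,j'}\cosh(nc_{jj'})\le e^{5nv^2}\{1+(nv)^2e^{nv}/J\}.
$$
By (7.6), the right-hand side tends to one as $c_1\to0$, uniformly in $n$ and $h$. Choose $c_1$ so that it is at most $1+\gamma^2$. The average power over the mixture is then at most $\alpha+(E_0\mathcal L^2-1)^{1/2}\le\alpha+\gamma$. ∎

**Proof of Proposition 6.1.** Part (a) follows from (7.3), because $\|b_t\|^*_{(0)}\le M$.

For (b), choose the $p+2$ kernels as in the proof of Theorem 3.4(a). On the event (6.1), each of their intervals lies within $(1+x_\psi)D_\psi(1+z\sigma+M)$ of the corresponding local average. By (7.5) and Markov's inequality, with probability at least $1-\gamma$ all these distances are at most a constant times $(1+M)a_n(h)$. For large $C_2$, this is less than $a/2$. ∎

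## References

Armstrong, T.B. and Kolesár, M. (2018). Optimal inference in a class of regression models. *Econometrica* **86** 655–683.

Baraud, Y., Huet, S. and Laurent, B. (2005). Testing convex hypotheses on the mean of a Gaussian vector. Application to testing qualitative hypotheses on a regression function. *Ann. Statist.* **33** 214–257.

Belyaev, Yu.K. (1961). Continuity and Hölder's conditions for sample functions of stationary Gaussian processes. In *Proc. Fourth Berkeley Symp. Math. Statist. Probab.* **2** 23–33.

Davies, P.L. and Kovac, A. (2001). Local extremes, runs, strings and multiresolution. *Ann. Statist.* **29** 1–65.

Dette, H. and Tang, J. (2024). Statistical inference for function-on-function linear regression. *Bernoulli* **30** 304–331.

Donoho, D.L. (1988). One-sided inference about functionals of a density. *Ann. Statist.* **16** 1390–1420.

Dümbgen, L. and Spokoiny, V.G. (2001). Multiscale testing of qualitative hypotheses. *Ann. Statist.* **29** 124–152.

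Efron, B. (1969). Student's $t$-test under symmetry conditions. *J. Amer. Statist. Assoc.* **64** 1278–1302.

Ghosal, R., Ghosh, S., Urbanek, J., Schrack, J.A. and Zipunnikov, V. (2023). Shape-constrained estimation in functional regression with Bernstein polynomials. *Comput. Statist. Data Anal.* **178** 107614.

Gordon, Y. (1988). On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. In *Geometric Aspects of Functional Analysis. Lecture Notes in Math.* **1317** 84–106. Berlin: Springer.

He, G., Müller, H.-G., Wang, J.-L. and Yang, W. (2010). Functional linear regression via canonical analysis. *Bernoulli* **16** 705–729.

Hilgert, N., Mas, A. and Verzelen, N. (2013). Minimax adaptive tests for the functional linear model. *Ann. Statist.* **41** 838–869.

Imaizumi, M. and Kato, K. (2019). A simple method to construct confidence bands in functional linear regression. *Statist. Sinica* **29** 2055–2081.

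Karlin, S. and Studden, W.J. (1966). *Tchebycheff Systems: With Applications in Analysis and Statistics.* New York: Interscience.

Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces.* Berlin: Springer.

Lundborg, A.R., Shah, R.D. and Peters, J. (2022). Conditional independence testing in Hilbert spaces with applications to functional data analysis. *J. Roy. Statist. Soc. Ser. B* **84** 1821–1850.

Meinshausen, N. (2013). Sign-constrained least squares estimation for high-dimensional regression. *Electron. J. Stat.* **7** 1607–1631.

Müller, M.M., Luo, Y. and Barber, R.F. (2025). Are all models wrong? Fundamental limits in distribution-free empirical model falsification. arXiv:2502.06765.

Ramsay, J.O. and Silverman, B.W. (2005). *Functional Data Analysis*, 2nd ed. New York: Springer.

Schmidt-Hieber, J., Munk, A. and Dümbgen, L. (2013). Multiscale methods for shape constraints in deconvolution: Confidence statements for qualitative features. *Ann. Statist.* **41** 1299–1328.

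Slawski, M. and Hein, M. (2013). Non-negative least squares for high-dimensional linear models: Consistency and sparse recovery without regularization. *Electron. J. Stat.* **7** 3004–3056.

Zhang, C.-H. and Zhang, S.S. (2014). Confidence intervals for low dimensional parameters in high dimensional linear models. *J. Roy. Statist. Soc. Ser. B* **76** 217–242.
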